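# Linear Rates and Conditioning of Quadratic Games in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim et al. (2020) introduced a condition number $\kappa$ for games that stays finite without strong convexity. Unlike the condition number of convex minimisation, it can be small in norms that are far from Euclidean. We ask whether it still governs the speed of convergence in such norms, and show that it does in every norm. Given any norm on $\mathbb R^d$, we use $\kappa\operatorname{polylog}(d)$ randomised evaluations of the vector field to learn a preconditioner under which a zero-sum quadratic game has Euclidean condition number at most $1.01\kappa$. This solves the game in $O(\kappa\log(1/\epsilon)+\kappa\log^7d)$ evaluations, and the same bound holds for square linear systems. The proof rests on a Gaussian comparison inequality for Moreau envelopes. We also show that deterministic methods admit no dimension-free bound, even when $\kappa\le 3/2$.

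## 1 Introduction

The natural scale of a player's strategy is often not Euclidean: distributions are compared in $\ell_1$, bounded test functions in $\ell_\infty$, and linear maps in the operator norm. The theory of linear convergence in games is nevertheless almost entirely Euclidean.

In single-objective optimisation there is a reason for this. If $\mu\|w\|^2\le w^\top Hw\le L\|w\|^2$ for all $w$, then $\|\cdot\|$ is within a factor $\sqrt{L/\mu}$ of a Euclidean norm. Good conditioning thus forces a nearly Euclidean geometry.

The condition number of Ibrahim et al. (2020) has no such limitation. For a bilinear game $x^\top My$ it equals $\|M\|\|M^{-1}\|$, which makes sense in any norm. The game $x^\top y$ is perfectly conditioned whenever the two players use dual norms. Even the hard instance behind their lower bound, a bidiagonal Toeplitz matrix, obeys the same bounds on $\|M\|$ and $\|M^{-1}\|$ in every $\ell_p$. Yet a game that is well conditioned in one norm can have a Euclidean condition number polynomial in the dimension. *In which norms does the condition number of a game control how fast it can be solved?*

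The answer is all of them. We prove three results.

1. In any norm, after $\kappa\operatorname{polylog}(d)$ evaluations, one can converge at rate $1-\frac{2}{\kappa'+1}$, with $\kappa'/\kappa$ as close to $1$ as desired. This is the rate in the Euclidean lower bound of Ibrahim et al.
2. Any known class of linear systems can be solved at a cost governed by a joint spectral radius.
3. For $\ell_\infty$–$\ell_1$ games, every deterministic method has a cost that grows with the dimension, even at constant condition number and constant accuracy.

Section 2 fixes the setting and Section 3 reviews earlier work. Sections 4 and 5 give the upper and lower bounds. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Zero-sum quadratic games

Let $w=(x,y)\in\mathbb R^d$, $d\ge2$, and consider $\min_x\max_y f$, where
$$f(w)=\tfrac12w^\top Hw+c^\top w,\qquad H=\begin{pmatrix}S_1&M\\M^\top&-S_2\end{pmatrix}=H^\top .$$
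The vector field is $v=(\nabla_xf,-\nabla_yf)$. We seek the stationary point $w^*=-H^{-1}c$. It is a Nash equilibrium if $S_1,S_2\succeq0$, but we do not need this assumption. Once $v(0)$ is known, a product with $H$ costs one evaluation of $v$.

### 2.2 The condition number in a norm

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for its operator norm. Assume that
$$\mu\|w\|\le\|Hw\|_*\le L\|w\|\quad\text{for all }w,\qquad\kappa=L/\mu<\infty.\tag{1}$$

In the Euclidean norm, let $M$ be square with singular values in $[\mu_{12},L_{12}]$, and let $S_1=S_2=\mu_1I$. Then (1) holds with $\kappa^2=(L_{12}^2+\mu_1^2)/(\mu_{12}^2+\mu_1^2)$, as in Ibrahim et al.

Condition (1) also covers any square system $My=c$ with $\mu\|y\|_X\le\|My\|_Y\le L\|y\|_X$ for two norms $X,Y$. Take
$$f(x,y)=x^\top(My-c),\qquad\|(x,y)\|^2=\|x\|_{Y^*}^2+\|y\|_X^2.\tag{2}$$
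In particular, it covers general-sum $n$-player quadratic games when products with the transposed Jacobian are available.

A method knows the norm, $\mu$ and $L$. We count only evaluations of $v$, and assume exact arithmetic.

## 3 Background

### 3.1 Existing bounds

**Euclidean norm.** The domino bound of Ibrahim et al. (2020) says that methods satisfying their two-step linear span assumption cannot beat the rate $1-\frac2{\kappa+1}$. Azizian et al. (2020) match it for bilinear games. Kovalev and Borodich (2024) determine the complexity of bilinearly coupled problems, and Shugart and Altschuler (2025) sharpen the constants for quadratics.

**Other norms.** John's theorem yields a Euclidean condition number of at most $d\kappa$, which is no better than reading $H$ with $d$ products. Restarted mirror prox (Nemirovski, 2004) needs a strongly convex regulariser for each player. In (2) with $X=Y=\ell_p$ and fixed $p>2$, it costs $O(\kappa d^{1/2-1/p}\log(1/\epsilon))$.

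For $X=Y=\ell_1$, area convexity (Sherman, 2017; Jambulapati and Tian, 2023) with restarts gives $O(\kappa\log d\log(1/\epsilon))$. It also needs products with the entrywise absolute value of $M$. The faster matrix game solvers of Karmarkar et al. (2026) concern pairs of norms in which no large square matrix is well conditioned. We know of no earlier bound for arbitrary norms that is polylogarithmic in $d$.

### 3.2 Techniques for changing the norm

Operators on Banach spaces can often be represented boundedly on Hilbert spaces (Johnson and Jones, 1978; Kalton et al., 2023). The Hilbert norm depends on the operator, and these results do not bound the number of products needed to find it.

Algorithms for diagonal preconditioning search a prescribed family with $O(d)$ parameters (Bradley and Murray, 2011; Jambulapati et al., 2020; Qu et al., 2022). We borrow their use of random probes. An arbitrary norm, however, comes with no such family.

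We instead build the preconditioner from Hessians of Moreau envelopes of the squared norm. These envelopes are squared $K$-functionals, and averaging them over scales is an idea from real interpolation. We also use the Gaussian interpolation formula behind Slepian's lemma. Lemma 4 is close in spirit to Mourtada's (2023) contraction principle for the Wills functional.

## 4 The Euclidean Rate in Every Norm

### 4.1 Main results

**Theorem 1.** *For every norm on $\mathbb R^d$ and all $\delta,\zeta\in(0,1)$, there is a randomised method with the following property. For every symmetric $H$ satisfying (1), it makes*
$$O\!\left(\kappa\,\delta^{-4}\log^7\frac{2d}{\delta\zeta}\right)$$
*products with $H$ and returns $G\succ0$ such that*
$$\frac\delta d\|w\|^2\le w^\top Gw\le\frac{2d}\delta\|w\|^2\quad\text{for all }w.$$
*With probability at least $1-\zeta$, every eigenvalue of $G^{-1}H$ has modulus in $[e^{-3\delta}\mu,\ e^{3\delta}L]$. The implied constant is universal.*

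A perfect preconditioner always exists, namely $(H^2)^{1/2}$, but it depends on all the entries of $H$. The theorem obtains its guarantee from only $\kappa\operatorname{polylog}(d)$ vectors.

**Corollary 2 (Iteration complexity bound).** *On the event of Theorem 1, for every $t$, a further $2t$ evaluations of $v$ yield $w_t$ with*
$$\|w_t-w^*\|\le\frac{3d}\delta\left(1-\frac2{e^{6\delta}\kappa+1}\right)^t\|w_0-w^*\|.$$
*In particular, $O(\kappa\log(1/\epsilon)+\kappa\log^7d)$ evaluations give relative error $\epsilon$ with probability $0.99$.*

The norm and the dimension therefore affect only the initial cost, and the same $G$ serves for every $c$. Since the norm is arbitrary, it can also be tailored to a class of problems.

**Corollary 3 (Conditioning of a class).** *Let $\mathcal M$ be a known set of invertible $d\times d$ matrices. Suppose that every product of $j\ge0$ factors of the form $M^{-1}M'$, with $M,M'\in\mathcal M$, has operator norm at most $\Theta\kappa^j$. Then, for any $M\in\mathcal M$, the system $My=c$ can be solved to relative Euclidean error $\epsilon$, with probability $0.99$, using*
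$$O(\kappa\log(\Theta/\epsilon)+\kappa\log^7d)$$
*products with $M$ and $M^\top$.*

The infimum of the admissible $\kappa$ is the joint spectral radius of $\mathcal M^{-1}\mathcal M$. It is an analogue, for a whole class, of the ratio of extreme eigenvalue moduli used by Ibrahim et al. The transient growth $\Theta$ costs only a logarithm.

### 4.2 The method

Theorem 1 is invariant under linear changes of variables, so by John's theorem we assume $|w|\le\|w\|\le\sqrt d\,|w|$. Put
$$b=\frac{2d}\delta,\qquad R=4+\log\frac b\delta,\qquad\gamma=\frac\delta{2R},\qquad\alpha=e^{3\delta}L,\qquad\beta=e^{-3\delta}\mu.$$

**Comparing the norm with $G$.** We smooth the squared norm by setting
$$N(w)=\min_u\Big\{\tfrac12\|u\|^2+\tfrac d{2\delta}|w-u|^2\Big\}+\tfrac\delta2|w|^2,\qquad N_G(u)=N(G^{-1/2}u).$$
Let $\mathcal E[\phi](\xi)=\min_u\{\frac12|\xi-u|^2+\phi(u)\}$ denote the Moreau envelope, and define
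$$\Gamma_G(\xi)=\frac1R\int_{-R}^R\mathcal E[e^sN_G](\xi)\,ds-\frac12|\xi|^2.$$
This function does not involve $H$. Its gradient is Lipschitz, and $-I\preceq\nabla^2\Gamma_G\preceq I$ almost everywhere.

**Filtering the spectrum.** Let $\lambda=\log\frac{2d}{\delta\zeta}$ and $k=2\lceil C\lambda/\delta\rceil$, where $C$ is a large universal constant. The functions
$$p_+(z)=(z/\alpha)^k,\qquad p_-(z)=\frac1{1+(z/\beta)^k}$$
detect eigenvalues that are too large and too small, respectively. Let $q$ be a real polynomial of least degree with $|q^2-p_-|\le e^{-k\delta}$ on $[-2\alpha,2\alpha]$. Finally, put
$$\eta=\frac\gamma{10k},\qquad\theta=\frac{\gamma^2}{20kR},\qquad n=\lceil k\delta/\theta\rceil.$$

**Algorithm.** Start from $G=bI$ and repeat the following $n$ times, writing $Z=G^{-1/2}HG^{-1/2}$.

1. Draw independent $g,g'\sim\mathcal N(0,I)$ and $\tau$ uniform on $(0,1)$. Using products with $H$, compute
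$$\xi=\sqrt\tau\,(Z/\alpha)^{k/2}g+\sqrt{1-\tau}\,q(Z)g'.$$
2. Put $\Delta=\nabla^2\Gamma_G(\xi)$ and replace $G$ by $G^{1/2}(I+\eta\Delta)G^{1/2}$.

Since $Z$ is invertible, $\xi$ has a density, so $\Delta$ exists almost surely.

### 4.3 A Gaussian comparison inequality

The main difficulty lies in the small eigenvalues of $Z$. A low-degree polynomial can detect them, but cannot tell them apart. We therefore need an inequality that tolerates very unequal stretching on the support of a Gaussian.

**Lemma 4.** *Let $\phi$ be even, convex and continuously differentiable. Let $P=\operatorname{diag}(p_i)\succeq0$, $D=\operatorname{diag}(e^{a_i})$ and $V=\{i:p_i>0\}$. Suppose that $a_i\ge0$ on $V$, that $a_i\le0$ off $V$, and that $(a_i-a_j)(p_i-p_j)\ge0$ for $i,j\in V$. Then, for $\xi\sim\mathcal N(0,P)$,*
$$\mathbb E\,\mathcal E[\phi\circ D](\xi)\ \ge\ \mathbb E\,\mathcal E[\phi](\xi).$$

This implies that $\Gamma_G$ separates the two ends of the spectrum. Define $\Psi(P)=2\,\mathbb E\,\Gamma_G(\xi)$ for $\xi\sim\mathcal N(0,P)$, and write $|Z|=(Z^2)^{1/2}$.

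**Lemma 5.** *Let $\delta I\preceq G\preceq bI$ and $P=p(|Z|)$, where $p\ge0$.*

1. *If $p$ is nondecreasing and positive exactly on $(e^{2\delta}L,\infty)$, then $\Psi(P)\ge\gamma\operatorname{tr}P$.*
2. *If $p$ is nonincreasing and positive exactly on $(0,e^{-2\delta}\mu)$, then $\Psi(P)\le-\gamma\operatorname{tr}P$.*

Gaussian interpolation turns this nonlinear separation into a quadratic one. On average, $\Delta$ enlarges $G$ where $Z$ is too large and shrinks it where $Z$ is too small.

## 5 Lower Bounds

The linear dependence on $\kappa$ is necessary, even for randomised methods in the Euclidean norm. Dereziński et al. (2026, Theorem 2.8) show that, once $d$ exceeds a suitable polynomial in $\kappa$, solving symmetric systems to relative residual $1/d$ with probability $5/6$ takes $\Omega(\kappa\log d)$ products.

In the Euclidean norm, Chebyshev iteration has no initial cost depending on $d$. For deterministic methods, this feature does not survive a change of norm.

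**Proposition 6.** *For every $T\ge2$ there is a dimension $d$, with $\log\log d=O(T\log T)$, for which the following holds. For every deterministic method making $T$ evaluations, there is a game (2) with $X=Y=\ell_1$, $\mu=0.81$ and $L=1.21$ on which the output satisfies $\|\hat w-w^*\|>\|w^*\|/6$.*

No span assumption is made here.

## 6 Conclusion

The condition number of a quadratic game controls its oracle complexity in every normed space, with no smoothness, uniform convexity or coordinate structure required of the norm. The result concerns evaluations of the vector field only. The method handles dense matrices, and we make no claim about its running time.

We have not optimised the exponent $7$. We do not know whether Corollary 2 can be derandomised, or whether Proposition 6 extends to randomised methods.

## A Proofs of the comparison inequalities

### A.1 Proof of Lemma 4

For $t\in[0,1]$, let $F_t=\mathcal E[\phi\circ D^t]$, and let $u=u_t(\xi)$ be the minimiser defining $F_t(\xi)$. The map $u_t$ is odd and 1-Lipschitz, and it is the gradient of a convex function. Optimality gives $\xi-u=D^t\nabla\phi(D^tu)$, so the envelope theorem yields
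$$\partial_tF_t(\xi)=\sum_ia_i(\xi_i-u_i)u_i.$$
This is $O(|\xi|^2)$, so we may differentiate under the expectation. For $i\notin V$ we have $\xi_i=0$, and the term equals $-a_iu_i^2\ge0$.

Let $J$ be the Jacobian of $\xi_V\mapsto u_V$. It exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Hence $J\succeq J^2$. For $i\in V$, Gaussian integration by parts gives
$$\mathbb E\,\xi_iu_i=p_i\,\mathbb EJ_{ii}\ge p_i\sum_{j\in V}\mathbb EJ_{ij}^2.$$
Since $u_i$ is odd, it has mean zero, and the Gaussian Poincaré inequality gives
$$\mathbb E\,u_i^2\le\sum_{j\in V}p_j\,\mathbb EJ_{ij}^2.$$
Therefore
$$\frac d{dt}\mathbb EF_t(\xi)\ge\sum_{i,j\in V}a_i(p_i-p_j)\,\mathbb EJ_{ij}^2=\frac12\sum_{i,j\in V}(a_i-a_j)(p_i-p_j)\,\mathbb EJ_{ij}^2\ge0.\qquad\square$$

### A.2 Proof of Lemma 5

The function $N$ is even, 2-homogeneous, $\delta$-strongly convex and $b$-smooth. From $\|w\|^2\le(1+\delta)(\|u\|^2+\|w-u\|^2/\delta)$ and the John normalisation, we get
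$$e^{-\delta}\tfrac12\|w\|^2\le N(w)\le e^\delta\tfrac12\|w\|^2.$$
The conjugate $N^*$ satisfies the same bounds with the dual norm. Thus (1) implies
$$e^{-2\delta}\mu^2N_G(u)\le N_G^*(Zu)\le e^{2\delta}L^2N_G(u).\tag{3}$$
Since $\delta I\preceq G\preceq bI$, both $N_G$ and $N_G^*$ lie between $\frac\delta{2b}|\cdot|^2$ and $\frac b{2\delta}|\cdot|^2$.

Put $E_s=\mathcal E[e^sN_G]$ and $E'_s=\mathcal E[e^sN_G^*]$. By homogeneity, $(e^sN_G)^*=e^{-s}N_G^*$. Moreau's identity then reads $E_s+E'_{-s}=\frac12|\cdot|^2$, so
$$2\Gamma_G=\frac1R\int_{-R}^R(E_s-E'_s)\,ds.\tag{4}$$

For the first claim, work in an orthonormal eigenbasis of $Z$. Let $U=\operatorname{sign}Z$, $D=|Z|/(e^{2\delta}L)$ and $\xi\sim\mathcal N(0,P)$. The pair $(P,D)$ satisfies the hypotheses of Lemma 4, and (3) gives $N_G^*(UDu)\le e^{-2\delta}N_G(u)$. As $U$ is orthogonal and $U\xi$ has the law of $\xi$,
$$\mathbb EE'_s(\xi)=\mathbb E\,\mathcal E[e^sN_G^*\circ U](\xi)\le\mathbb E\,\mathcal E[e^sN_G^*\circ UD](\xi)\le\mathbb EE_{s-2\delta}(\xi).$$
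Substituting in (4), we obtain
$$\Psi(P)\ge\frac1R\left(\int_{R-2\delta}^R\mathbb EE_s(\xi)\,ds-\int_{-R-2\delta}^{-R}\mathbb EE_s(\xi)\,ds\right).$$
The envelope of $\frac a2|\cdot|^2$ is $\frac a{2(1+a)}|\cdot|^2$. By the choice of $R$, we have $E_s\ge\frac7{16}|\cdot|^2$ in the first integral and $E_s\le\frac1{16}|\cdot|^2$ in the second. Hence
$$\Psi(P)\ge\frac{3\delta}{4R}\operatorname{tr}P\ge\gamma\operatorname{tr}P.$$

For the second claim, (3) gives $N_G(Z^{-1}u)\le e^{2\delta}\mu^{-2}N_G^*(u)$. Repeat the argument with $N_G$ and $N_G^*$ exchanged, $Z^{-1}$ in place of $Z$, and $1/\mu$ in place of $L$. By (4), the exchange reverses the sign of $\Gamma_G$. $\square$

## B Proofs of the upper bounds

### B.1 Proof of Theorem 1

**Step 1: the iterates satisfy $\delta I\preceq G\preceq bI$.** Suppose this holds for $G$. The Hessian of $N_G$ lies between $\delta G^{-1}$ and $bG^{-1}$. Conjugation inverts such bounds, and $\mathcal E[\phi]^*=\phi^*+\frac12|\cdot|^2$. Hence
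$$(I+e^{-s}G/\delta)^{-1}\preceq\nabla^2E_s\preceq(I+e^{-s}G/b)^{-1}.$$
The map $x\mapsto x/(1+ax)$ is increasing for $a>0$, so
$$\frac\delta{1+e^{-s}}I\preceq G^{1/2}\,\nabla^2E_s\,G^{1/2}\preceq\frac b{1+e^{-s}}I.$$
Since $\int_{-R}^R(1+e^{-s})^{-1}ds=R$, we get $\delta I\preceq G^{1/2}(I+\Delta)G^{1/2}\preceq bI$. The next iterate is a convex combination of this matrix and $G$. This proves the claim, and with it the comparison between $G$ and $\|\cdot\|$ in the theorem.

**Step 2: a potential.** Define
$$\varphi(z)=(z/\alpha)^k+\log\big(1+(\beta/z)^k\big),\qquad\Phi=\operatorname{tr}\varphi(Z),\qquad m=\operatorname{tr}(p_++p_-)(Z).$$
With $p=p_+-p_-$, we have $z\varphi'(z)=kp(z)$. If $\Phi<\log2$, then all eigenvalues of $Z$ have modulus in $(\beta,\alpha)$, as required.

By (1), $\mu|w|\le|Hw|\le dL|w|$. Thus every eigenvalue of $Z$ has modulus at least $\mu/b$. Apply the inequality
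$$\log(1+y)\le\frac y{1+y}\big(1+\log(1+y)\big)$$
to $y=(\beta/z)^k\le b^k$. This gives
$$\Phi\le kRm.\tag{5}$$
Initially $\|Z\|_{\rm op}\le L$, so $\Phi_0\le2dkR$.

**Step 3: the effect of one update.** We claim that the next potential satisfies
$$\Phi'\le\Phi-k\eta\operatorname{tr}\big(\Delta\,p(Z)\big)+5k^2\eta^2m.\tag{6}$$
Let $K=\log(I+\eta\Delta)$, so that $\|K\|_{\rm op}\le2\eta$ and $\|K-\eta\Delta\|_{\rm op}\le\eta^2$. Put $Z(t)=e^{-tK/2}Ze^{-tK/2}$ and $h(t)=\operatorname{tr}\varphi(Z(t))$. The next value of $Z$ is similar to $Z(1)$, so $h(1)=\Phi'$.

Work in an eigenbasis of $Z(t)$, with eigenvalues $z_i$. The Daleckii–Krein formula gives
$$h'(t)=-k\operatorname{tr}\big(K\,p(Z(t))\big),\qquad h''(t)=k\sum_{i,j}K_{ij}^2\,\frac{p(z_i)-p(z_j)}{z_i-z_j}\,\frac{z_i+z_j}2,$$
where the quotient is a derivative if $z_i=z_j$.

Both $\log p_+$ and $\log p_-$ are $k$-Lipschitz in $\log|z|$. If $z_i$ and $z_j$ have the same sign and $r=|\log(z_i/z_j)|$, then
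$$\frac{|p_\pm(z_i)-p_\pm(z_j)|}{p_\pm(z_i)+p_\pm(z_j)}\le\tanh\frac{kr}2\le k\tanh\frac r2=k\,\frac{|z_i-z_j|}{|z_i+z_j|}.$$
For opposite signs, $|z_i+z_j|\le|z_i-z_j|$. In both cases we conclude that
$$|h''(t)|\le k^2\|K\|_{\rm op}^2\operatorname{tr}(p_++p_-)(Z(t)).$$
By Ostrowski's theorem, each eigenvalue of $Z(t)$ is within a factor $e^{2\eta}$ of the corresponding eigenvalue of $Z$. The last trace is therefore at most $e^{2k\eta}m\le2m$. Taylor's formula now gives (6).

**Step 4: expected progress.** For $P_1\succ0$ and $P_0\succeq0$, Gaussian interpolation states that
$$\Psi(P_1)-\Psi(P_0)=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2\Gamma_G(\xi_\tau)(P_1-P_0)\big)\,d\tau,\tag{7}$$
where $\xi_\tau\sim\mathcal N(0,\tau P_1+(1-\tau)P_0)$. It follows from integration by parts, since $\nabla\Gamma_G$ is Lipschitz. By (7) and continuity, $\Psi$ is 1-Lipschitz in the trace norm.

Suppose that $\|Z\|_{\rm op}\le2\alpha$, and put $\varepsilon_0=de^{-k\delta}$. Let $P_+$ be $p_+(Z)$ restricted to the eigenvalues with $|z|>e^{2\delta}L$. Let $P_-$ be $p_-(Z)$ restricted to those with $|z|<e^{-2\delta}\mu$. Each of the matrices
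$$p_+(Z)-P_+,\qquad p_-(Z)-P_-,\qquad p_-(Z)-q(Z)^2$$
has trace norm at most $\varepsilon_0$.

The algorithm samples the integrand of (7) with $P_1=p_+(Z)$ and $P_0=q(Z)^2$. Conditionally on $G$, Lemma 5 therefore gives
$$\begin{aligned}
\mathbb E\operatorname{tr}\big(\Delta\,p(Z)\big)&\ge\Psi(p_+(Z))-\Psi(q(Z)^2)-\varepsilon_0\\
&\ge\Psi(P_+)-\Psi(P_-)-4\varepsilon_0\\
&\ge\gamma(m-2\varepsilon_0)-4\varepsilon_0\ \ge\ \gamma m-5\varepsilon_0.
\end{aligned}$$
Combining this with (6), $k\eta=\gamma/10$ and (5), we obtain
$$\mathbb E[\Phi'\mid G]\le\Phi-\frac{\gamma^2}{20}m+\varepsilon_0\le(1-\theta)\Phi+\varepsilon_0.\tag{8}$$

**Step 5: probability of success.** Let $\nu$ be the first round at which $\|Z\|_{\rm op}>2\alpha$, and put $Y_t=\Phi_t\mathbf 1\{\nu\ge t\}$. By (8),
$$\mathbb EY_{t+1}\le(1-\theta)\,\mathbb EY_t+\varepsilon_0.$$
With $B=2dkR+d/\theta$, it follows that $\mathbb EY_t\le B$ for all $t$, and that $\mathbb EY_n\le e^{-k\delta}B$. On the event $\nu=t$ we have $Y_t\ge2^k$. Markov's inequality gives
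$$\Pr(\Phi_n\ge\log2)\le\Pr(\nu<n)+\frac{\mathbb EY_n}{\log2}\le\big(n2^{-k}+2e^{-k\delta}\big)B.$$
Here $nB\le C^{O(1)}e^{O(\lambda)}$, with implied constants independent of $C$, while $k\ge k\delta\ge2C\lambda$. For a large universal $C$, the probability is at most $e^{-\lambda}\le\zeta$.

**Step 6: the number of products.** If $\kappa>d$, read $H$ with $d$ products and simulate the algorithm. So assume $\kappa\le d$.

Consider the strip $|\operatorname{Im}z|\le\beta/(2k)$. If $|z|\le\beta/2$, then $|z/\beta|^k\le1/4$. Otherwise $z$ makes an angle of at most $\pi/(2k)$ with the real axis, so $\operatorname{Re}(z/\beta)^k\ge0$. Hence $\sqrt{p_-}$ is analytic and bounded by $2$ on the strip.

The strip contains the Bernstein ellipse of $[-2\alpha,2\alpha]$ with parameter $\varrho=1+\beta/(4k\alpha)$. The Chebyshev truncation of degree $r$ thus has error at most $4\varrho^{-r}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). An error of $e^{-k\delta}/3$ suffices, so
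$$\deg q=O\big(k\kappa\,(k\delta+\log(k\kappa))\big)=O(\kappa\lambda^2/\delta).$$
Each round uses $k/2+\deg q$ products, and there are $n=O(\lambda^5/\delta^3)$ rounds. $\square$

### B.2 Proof of Corollary 2

Let $\pi_t$ be the Chebyshev polynomial of degree $t$ for $[\beta^2,\alpha^2]$, normalised by $\pi_t(0)=1$. On that interval,
$$|\pi_t|\le2\left(\frac{\alpha-\beta}{\alpha+\beta}\right)^t.$$
Write $\pi_t(z^2)=1-z\,r(z)$ and set
$$w_t=w_0-r(G^{-1}H)\,G^{-1}(Hw_0+c).$$
This costs $2t$ evaluations, and $w_t-w^*=\pi_t((G^{-1}H)^2)(w_0-w^*)$. The matrix $G^{-1}H$ is self-adjoint for the inner product defined by $G$. Converting between that norm and $\|\cdot\|$ costs a factor $\sqrt2\,d/\delta$. $\square$

### B.3 Proof of Corollary 3

Following Rota and Strang (1960), define
$$\|y\|_X=\sup_{j\ge0,\ Q_i\in\mathcal M^{-1}\mathcal M}\kappa^{-j}|Q_1\cdots Q_jy|,\qquad\|z\|_Y=\sup_{M\in\mathcal M}\|M^{-1}z\|_X.$$
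Then $|y|\le\|y\|_X\le\Theta|y|$, and $\|y\|_X\le\|My\|_Y\le\kappa\|y\|_X$ for every $M\in\mathcal M$. Apply Corollary 2 to (2), starting from $0$, with accuracy $\epsilon/\Theta$. $\square$

## C Proof of Proposition 6

Notation in this appendix is independent of Section 4. Let $n=2T+1$, $\sigma=1/(10n)$ and $N=(4/\sigma^2)^n$. Let $c$ consist of $10N$ blocks, where block $j$ has $4^j$ entries equal to $4^{-j}/(10N)$. Then $\|c\|_1=1$, and the dimension is as claimed.

The method makes $2T$ products with $M$ or $M^\top$. We append the product $M\hat y$, where $\hat y$ is its output for the second player.

**The adversary.** We answer with $M=C\Pi B$, where initially $B=C=I$. We maintain partitions of the input and output coordinates, whose cells are paired and of equal sizes. The matrix $\Pi$ is any permutation that maps each cell onto its partner. Some singleton pairs are *frozen*, and the other pairs are *free*. Initially there is one free pair.

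The invariant is that $By$ is constant on cells for each past query $y$ to $M$, and that $C^\top x$ is constant on cells for each past query $x$ to $M^\top$. The answers then do not depend on the choice of $\Pi$, and refining the partitions preserves them.

**A query $y$ to $M$.** A query in the span of the earlier ones needs no change. Otherwise, by linearity, we may assume that $\|y\|_1=1$ and that $y$ is at distance $1$ from that span. By Hahn–Banach, there is $\psi$ vanishing on the span with $\|\psi\|_\infty=\psi^\top y=1$. Let $u=By$, so that $\|u\|_1\le2$.

In each free input cell, let $a$ be the mean of $|u_j|$. At most a fraction $\sigma$ of its coordinates have $|u_j|>a/\sigma$. Freeze them, pairing them with the coordinates of the partner cell on which $c$ is smallest. Over all cells, this freezes $c$-mass at most $\sigma$. Split the rest of the cell into at most $4/\sigma^2$ cells on which $u$ varies by at most $\sigma a/2$, and split the partner to match.

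Let $e$ be the cellwise average of $u$, minus $u$. Then $\|e\|_1\le\sigma$. Replace $B$ by $B+e\psi^\top$, which restores the invariant. Earlier answers for $M$ are unchanged because $\psi$ annihilates their queries. Earlier answers for $M^\top$ are unchanged because $e$ has zero sum on every cell.

**A query $x$ to $M^\top$.** Proceed dually, with $\|x\|_\infty=\|\psi\|_1=\psi^\top x=1$ and $u=C^\top x$. Split each free output cell into at most $4/\sigma$ cells on which $u$ varies by at most $\sigma$, and split the partners to match. Nothing is frozen. Now $\|e\|_\infty\le\sigma$, and we replace $C^\top$ by $C^\top+e\psi^\top$.

**Conclusion.** Throughout, $B-I$ and $C-I$ have $\ell_1$ operator norm at most $n\sigma=0.1$. Thus (1) holds with $\mu=0.81$ and $L=1.21$.

At the end there are at most $N$ free cells. Hence $z=\Pi B\hat y$ takes at most $N$ values outside the frozen set, which has $c$-mass at most $0.1$. The intervals $(c_j/2,\,3c_j/2)$ of distinct blocks are disjoint, so these values fall in the intervals of at most $N$ blocks, of total mass at most $0.1$. Consequently $|z_j-c_j|\ge c_j/2$ on a set of $c$-mass at least $0.8$, and $\|z-c\|_1\ge0.4$. It follows that
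$$\|M\hat y-c\|_1=\|C(z-c)+(C-I)c\|_1\ge0.9\cdot0.4-0.1=0.26.$$
Since $w^*=(0,M^{-1}c)$, we conclude that
$$\frac{\|\hat w-w^*\|}{\|w^*\|}\ge0.26\cdot\frac{0.81}{1.21}>\frac16.\qquad\square$$
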